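# ReLU Networks of Nearly Linear Size Fit Arbitrary Labels on Smoothed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for two-layer ReLU networks at the standard initialization scale ask for at least as many neurons as samples. Experiments suggest that as many *parameters* as samples should be enough. We prove this scaling, up to polylogarithmic factors, for fitting to vanishing average error. Take any $n$ points of the unit ball of $\mathbb R^d$, with data matrix $\bar X$, and perturb them by Gaussian noise of inverse polylogarithmic size. At width $\tilde O(\|\bar X\|^2+n/d)$, gradient flow reaches inverse polylogarithmic mean absolute error for all bounded labelings simultaneously. So does gradient descent with small steps. For roughly isotropic data this is $\tilde O(n)$ parameters, which is optimal up to logarithms. At this width the Neural Tangent Kernel (NTK) can be singular close to the initialization. We show instead that a residual spread over many samples cannot align with the bottom of its spectrum anywhere in a large ball.

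## 1 Introduction

A two-layer network of width $m$ on $d$-dimensional inputs has $md$ hidden weights. In experiments, gradient descent fits $n$ samples once $md$ exceeds $n$ by a modest factor [4]. The standard explanation is the NTK [2, 3]: a wide network stays close to its linearization, so its residual contracts at a rate set by the smallest kernel eigenvalue $\lambda_{\min}$.

This explanation is pessimistic about both the rate and the width. Marreddy and Liu [1] addressed the rate. They observed that residuals carry little energy at the bottom of the NTK spectrum. Assuming a quantitative form of this *Residual-NTK alignment*, they derived a loss curve that depends on the whole spectrum. Their theorem still needs an almost constant kernel, and hence a width that is a large polynomial in $n$ and $1/\lambda_{\min}$.

The width has been harder to improve. Oymak and Soltanolkotabi [4] raised the problem of reaching $md\approx n$, and Razborov [5] records it as a conjecture. For ReLU networks with arbitrary labels, the best guarantee we know needs $m\gg n+(n/d)^4$, even for inputs uniform on the sphere [5]. Daniely [6] fits all but a small fraction of random labels with $\tilde O(n)$ parameters. His output weights are so large that the network is effectively linear, and he asks about the standard scale.

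We therefore ask:

*At the standard initialization scale, can a ReLU network with about as many parameters as samples be trained to fit arbitrary labels?*

For fitting to vanishing average error the answer is yes, and the inputs need only be slightly random. As in [1], we replace $\lambda_{\min}$ by a relation between the residual and the spectrum. Here the relation is proved, and it holds uniformly over a ball in which the kernel is far from constant.

**Theorem 1.1 (Informal version of Theorem 4.1).** *Let $n\ge d\ge\operatorname{polylog}n$. Perturb any $n$ points of the unit ball by Gaussian noise of norm about $1/\operatorname{polylog}n$. If*
$$m\ge(\|\bar X\|^2+n/d)\operatorname{polylog}n,$$
*then with high probability, for every choice of bounded labels, gradient flow on the square loss reaches mean absolute error $1/\operatorname{polylog}n$ in polylogarithmic time.*

**Contributions.**

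- We bound the NTK from below on all spread-out residuals, uniformly over a ball. For isotropic data its radius is within a polylogarithmic factor of the norm of the initial weights (Theorem 3.2).
- We deduce that gradient flow and small-step gradient descent fit arbitrary labels (Theorem 4.1). The labels may depend on the inputs and the initialization.
- We treat other convex losses and show that a regularized objective has no bad stationary point below its initial value (Corollaries 4.3 and 4.4).
- We verify that the parameter count is optimal up to logarithms for isotropic data (Proposition 5.1).

### 1.1 Related works

**Width requirements in the NTK regime:** For ReLU networks on random spherical inputs, sufficient widths are about $n^6$ in [3], $n^4/d^3$ in [4], and $n+(n/d)^4$ in [5]. These results give zero loss, which is a stronger conclusion than ours. Logarithmic width suffices when $d\gtrsim n^2$ [10]. Differential inclusions were used to analyze ReLU training in [11]. A recent analysis of Langevin dynamics lets the Jacobian change, for smooth activations and width at least quadratic in $n$ [12].

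**Nearly linear parameter counts:** The kernel at initialization is well conditioned once $md=\tilde\Omega(n)$ [7]. Training guarantees at such sizes have used duplicated neurons with inflated output weights [6, 8], or a single gradient step on randomly labeled Gaussian points [9].

**Smoothed data and alignment:** The data model comes from smoothed analysis [13]. It has been applied to differentiable local minima under dropout-like noise [14] and to polynomial activations [15]. The role of label projections on NTK eigenvectors was identified in [16] and developed in [1].

**Techniques:** Lemma A.3 is an entropy bound in the spirit of Vitushkin and Yomdin [18], with constants suited to high dimension. Lemma A.2 combines Maurey's sampling with the Vapnik–Chervonenkis double sample. Lemma A.4 adapts Rudin's inequality for lacunary series [23]. The final step uses the standard decoupling of quadratic forms [22].

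## 2 Background

**Assumption 2.1 (Smoothed data).** Let $n\ge d$ and $0<\rho\le1$. Let $\bar x_1,\dots,\bar x_n\in\mathbb R^d$ be arbitrary points of norm at most $1$. The inputs are
$$x_i=\bar x_i+\rho g_i/\sqrt d,\qquad g_i\sim N(0,I_d)\ \text{independent}.$$

The points $\bar x_i$ may be clustered or repeated. Gaussian inputs are the case $\bar x_i=0$, $\rho=1$. Let $\bar X$ and $X$ have rows $\bar x_i$ and $x_i$. With $\|\cdot\|$ the Euclidean or operator norm, put
$$\Lambda=\|\bar X\|^2+n/d.$$

**Network.** With $\sigma(z)=\max(z,0)$, the network and the loss are
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sigma(w_j^\top x),\qquad \mathcal L(W)=\frac12\|r\|^2,\qquad r_i=f_W(x_i)-y_i.$$
The initial rows $w_j^0\sim N(0,I_d)$ are independent of each other and of $X$. As in [4], the output weights are not trained. They are chosen independently of $(X,W^0)$, and at least half of them satisfy $|a_j|\ge1/2$. Random signs qualify, and so do standard Gaussians with high probability.

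**Neural Tangent Kernel.** Call numbers $s_{ij}\in\partial\sigma(w_j^\top x_i)$ *admissible slopes* at $W$, where $\partial\sigma(0)=[0,1]$. They define the kernel $K(W)$ through
$$r^\top K(W)r=\frac1m\sum_ja_j^2\Big\|\sum_ir_is_{ij}x_i\Big\|^2. \tag{1}$$

A *gradient flow* is a locally Lipschitz curve starting at $W^0$ that satisfies $\dot w_j=-m^{-1/2}a_j\sum_ir_is_{ij}x_i$ for almost every $t$, with some admissible slopes. Gradient descent is its Euler scheme.

Suppose $\varphi$ is convex and both $u$ and $\varphi\circ u$ are differentiable at $t$. Then $(\varphi\circ u)'(t)=s\,u'(t)$ for every $s\in\partial\varphi(u(t))$, because $\varphi\circ u-su$ is minimal at $t$. Hence every gradient flow satisfies
$$\frac{d}{dt}\mathcal L=-\|\dot W\|_F^2=-r^\top K(W)r\quad\text{for almost every }t. \tag{2}$$

**Conventions.** The letters $c,C$ denote positive absolute constants. Throughout, $Q$ is any number with
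$$Q\ge\max\{Q_0,\ \log(nm),\ 1/\rho\},$$
where $Q_0$ is a large absolute constant. The target accuracy is $1/Q$.

## 3 Residual-NTK Alignment Away from Initialization

The usual argument bounds $\lambda_{\min}(K(W))$ on a ball containing the trajectory. Fitting $n$ arbitrary labels calls for a radius of about $\sqrt n$. However, moving each neuron a short distance along $-x_1$ switches all of them off at $x_1$. This costs only $\tilde O(\sqrt m)$ in Frobenius norm. So for $m\ll n$ the relevant ball contains singular kernels.

The null vector in this example is supported on one sample. The main theorem says that every near-null vector is localized.

**Definition 3.1.** A vector $r\in\mathbb R^n$ is *spread* if $\|r\|_1\ge Q^{-2}\sqrt n\,\|r\|$.

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Suppose Assumption 2.1 holds, $d\ge Q^{C_1}$ and $md\ge Q^{C_1}n$. Then, with probability at least $1-e^{-Q}$,*
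$$r^\top K(W)r\ge Q^{-121}\|r\|^2$$
*for every spread $r$, every $W$ with $\|W-W^0\|_F^2\le Q^{-C_1}nm/\Lambda$, and all admissible slopes.*

The proof is in Appendix A.5. In terms of the eigenpairs $(\lambda_i,v_i)$ of $K(W)$, the theorem has the following consequence.

**Corollary 3.3.** *On the same event, for every such $W$ and every $r\in\mathbb R^n$,*
$$\Big(\sum_{i:\ \lambda_i\ge Q^{-121}}(v_i^\top r)^2\Big)^{1/2}\ge\frac{\|r\|_1}{\sqrt n}-\frac{\|r\|}{Q^2}.$$

*Proof.* Write $r=r_++r_-$, where $r_-$ is the projection on the eigenvalues below $Q^{-121}$. Either $r_-=0$ or $r_-$ is not spread. Thus $\|r\|_1\le\sqrt n\|r_+\|+Q^{-2}\sqrt n\|r\|$. ∎

In particular, every $y\in\{\pm1\}^n$ has at most a $2/Q^2$ fraction of its energy on eigenvalues below $Q^{-121}$.

**Remark 3.4.** The radius is sharp up to a power of $Q$ at both extremes of $\Lambda$. If $\Lambda\asymp n/d$, the kernel can vanish at $W=0$, which lies at squared distance about $md$. If all $\bar x_i=e_1$, subtracting $3Qe_1$ from every row switches off all samples with high probability, at squared distance $9Q^2m$.

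**The mechanism.** The possible gradients of a single neuron form the set
$$\mathcal G_r(w)=\Big\{\sum_ir_is_ix_i:\ s_i\in\partial\sigma(w^\top x_i)\Big\}.$$
These can vary by a polynomially large amount on a small ball, so we do not try to prove stability. We show that their *bounded* values have few degrees of freedom. Put $\theta=Q^{-60}$, $\epsilon=\theta^{156}$, and
$$\mathcal S_r(w^0)=\{v\in\mathcal G_r(w):\ \|w-w^0\|\le\epsilon\sqrt d,\ \|v\|\le1/\theta\}.$$
Call $w^0$ *tame for $r$* if $\mathcal S_r(w^0)$ can be covered by $e^{\theta d}$ balls of radius $\theta$.

**Proposition 3.5.** *Suppose Assumption 2.1 holds and $d\ge Q^{C_1}$. With probability at least $1-e^{-cQ^2}$ over $X$, every $r$ with $\|r\|\le1$ satisfies*
$$\Pr_{w^0\sim N(0,I_d)}\big(w^0\text{ is not tame for }r\big)\le e^{-\epsilon^2d/2}.$$

The proof is in Appendix A.4. To derive Theorem 3.2, we split the samples at random into two halves. A small gradient forces their contributions to cancel. By Proposition 3.5, the first half can produce only a short list of contributions. The independent noise in the second half prevents cancellation with any of them.

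## 4 Optimization with a Nearly Linear Number of Parameters

**Theorem 4.1.** *Let $C_2=C_1+127$. Suppose Assumption 2.1 holds, $d\ge Q^{C_1}$, and*
$$m\ge Q^{C_2}\big(\|\bar X\|^2+n/d\big).$$
*With probability at least $1-e^{-Q}$, the following holds simultaneously for all $y\in\mathbb R^n$ with $\mathcal L(W^0)\le Qn$.*

1. *Every gradient flow satisfies*
$$\frac1n\sum_{i=1}^n|f_{W(t)}(x_i)-y_i|<\frac1Q \tag{3}$$
*for all $t\in[0,Q^{125}]$ outside a set of measure at most $Q^{124}$. Until (3) first holds, $\mathcal L(W(t))\le\exp(-2Q^{-121}t)\mathcal L(W^0)$.*
2. *Gradient descent with any sufficiently small step size $\eta$ reaches (3) within $Q^{125}/\eta$ steps.*

*Proof.* We work on the event of Theorem 3.2. By (2) and Cauchy–Schwarz, for $t\le Q^{125}$,
$$\|W(t)-W^0\|_F^2\le t\,\mathcal L(W^0)\le Q^{126}n\le Q^{-C_1}nm/\Lambda.$$
Suppose (3) fails at such a time. Then $\|r\|_1\ge n/Q$ and $n/Q^2\le\|r\|^2\le2Qn$, so $r$ is spread. For almost every such time,
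$$-\frac d{dt}\mathcal L\ge2Q^{-121}\mathcal L\ge Q^{-123}n.$$
The loss can fall by at most $Qn$ in total, which proves part 1.

Suppose part 2 fails along step sizes tending to zero. For fixed data the gradient grows at most linearly in $W$, so the Euler polygons are equi-Lipschitz on $[0,Q^{125}]$. Along a subsequence they converge uniformly, and their slopes converge weak-\* in $L^\infty$.

The limiting slopes lie in $[0,1]$. They equal $\sigma'$ almost everywhere that the limiting preactivation is nonzero. The limit is therefore a gradient flow that violates (3) at all times, contradicting part 1. ∎

**Remark 4.2.** If $|y_i|\le1$ and the $a_j$ are independent signs or standard Gaussians, then $\mathcal L(W^0)\le Cn\log n$ with high probability. So $Q$ can be polylogarithmic whenever $1/\rho$ is. If also $\|\bar X\|^2=\tilde O(n/d)$, then $\tilde O(n)$ parameters suffice. For such labels, (3) implies that the predictor clipped to $[-1,1]$ has mean squared error at most $2/Q$.

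The square loss plays no special role in this argument.

**Corollary 4.3.** *Let $\mathcal L=\sum_i\ell_i(f_W(x_i))$, where each $\ell_i$ is convex, nonnegative and $1$-Lipschitz. Define gradient flow with $r_i\in\partial\ell_i(f_W(x_i))$. Under the hypotheses of Theorem 4.1, we have $\|r\|_1<n/Q$ for all $t\in[0,Q^{125}]$ outside a set of measure at most $Q^{124}$.*

*Proof.* Identity (2) still holds and $\|r\|^2\le n$, so the preceding proof applies. ∎

At those times, the logistic loss leaves at most $2n/Q$ samples misclassified. With the absolute loss, all but $n/Q$ samples are fitted exactly.

**Corollary 4.4.** *In the setting of Theorem 4.1, let $\mu=Q^{-125}$. Every Clarke stationary point of $\mathcal L(W)+\frac\mu2\|W-W^0\|_F^2$ with objective value at most $Qn$ satisfies (3).*

*Proof.* Such a point has $\|W-W^0\|_F^2\le2Q^{126}n$, so Theorem 3.2 applies. For some admissible slopes, stationarity gives
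$$r^\top K(W)r=\mu^2\|W-W^0\|_F^2\le2Q^{-124}n.$$
Failure of (3) would make the left side at least $Q^{-123}n$. ∎

## 5 Optimality of the Parameter Count

A standard counting argument shows that approximate fitting already needs nearly $n$ parameters.

**Proposition 5.1.** *Fix any inputs and output weights. If every $y\in\{\pm1\}^n$ can be fitted with mean absolute error at most $1/4$, then $md\ge n/(16\log(n+1))$.*

*Proof.* By Sauer's lemma there are at most $(n+1)^{md}$ activation patterns. On each of them the outputs are linear in $W$, which gives at most $(n+1)^{md}$ vectors $(1\{f_W(x_i)>0\})_i$. Hamming balls of radius $n/4$ around all these vectors must cover the cube. Each ball covers at most an $e^{-n/8}$ fraction of it. ∎

## 6 Conclusion and Limitations

At widths far below $n$, the kernel of a ReLU network can degenerate near the initialization, but only along localized vectors. This is enough for gradient flow to fit arbitrary labels on smoothed data. For isotropic data the number of parameters is optimal up to logarithms.

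**Limitations.** We do not prove exact interpolation. The unclipped square loss is not shown to be small, because a few samples could keep large residuals. The guarantee covers a finite time window, and the admissible step size is not quantified. Only the hidden layer of a two-layer network is trained. The exponent $C_1$ is very large, so the result identifies the scaling but gives no practical widths.

## A Proofs

### A.1 Tools and properties of the data

The parameters are
$$\theta=Q^{-60},\qquad \delta=\theta^{12},\qquad \tau=\delta^6,\qquad \Omega=\delta^{-12}=\theta^{-144},\qquad \epsilon=\theta^{156}.$$
We take $C_1=30000$, so that $Q^{C_1}\gg\epsilon^{-3}$. A quantity is *negligible* if it is at most $e^{-cQ^2}$. It stays negligible after multiplication by a fixed power of $nm$.

Besides the Hoeffding and Bernstein inequalities and the usual singular value bounds for Gaussian matrices [22], we use the following results.

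- **Warren [17].** Given $N\ge t\ge1$ polynomials of degree at most $k$ on $\mathbb R^t$, the set where none vanishes has at most $(CkN/t)^t$ connected components.
- **Hitting sets [19].** In a family of VC dimension $D$ on a probability space, all members of measure at least $\gamma\le1/2$ are hit by some set of at most $CD\gamma^{-1}\log(1/\gamma)$ points.
- **Dual Sudakov [20].** For any norm $\|\cdot\|_\circ$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|_\circ/h)^2)$ balls of $\circ$-radius $h$, where $g$ is standard Gaussian.
- **Gaussian isoperimetry [20].** The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
- **Maurey [22].** A point in the convex hull of vectors of norm at most $b$ is within $b/\sqrt k$ of an average of $k$ of them.
- **Matrix Chernoff [21].** Let $A$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, with $\|\mathbb EA\|\le10$. Then $\Pr(\|A\|>100)\le ne^{-100/b}$.

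Let $\Pi$ project onto the eigenvectors of $\bar X^\top\bar X$ for its $\lceil d/2\rceil$ smallest eigenvalues. Since $\|\bar X\|_F^2\le n$, we have $\|\bar X\Pi\|^2\le2n/d$.

Write $[t]=t\,1\{|t|\le Q/\sqrt d\}$. For $u,w\in\mathbb R^d$ and $b\in\mathbb R$, define
$$Y_{u,w,b}(x)=[\langle u,x\rangle]\big(1\{w^\top x>0\}-1\{w^\top x>b\}\big),\qquad N_{w,b}(x)=1\{|w^\top x|\le|b|\}.$$
Let $\mathcal C_M$ consist of all sets of the form
$$\Big\{x:\ \Big|\sum_{l\le M}Y_{u_l,w_l,b_l}(x)\Big|>t\ \text{ or }\ \sum_{l\le M}N_{w_l,b_l}(x)>t'\Big\}.$$
Let $X'=(x_i')$ be an independent copy of $X$.

**Lemma A.1.** *Except with negligible probability, the following hold.*

*(a) For all $i$, $\|\Pi x_i\|\ge\rho/2$ and $\|x_i\|\le3$. Also $\|X\Pi\|^2\le Cn/d$ and $\|X\|^2\le C\Lambda$. Any $d$ inputs are linearly independent.*

*(b) $\|X^\top v\|\ge\rho\|v\|/2$ whenever $v$ has at most $d/Q^2$ nonzero entries.*

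*(c) For every $M\ge1$, each $B\in\mathcal C_M$ that $X'$ misses with probability at least $1/2$ contains at most $Q^2Md$ inputs.*

*Proof.* Part (a) consists of standard Gaussian estimates.

For (b), fix a support $T$ and project orthogonally to the vectors $\bar x_i$, $i\in T$. What remains is a Gaussian matrix with $|T|$ rows and at least $d-|T|$ columns. The bound fails with probability at most $e^{-cd}$, and there are at most $e^{Cd/Q}$ supports.

For (c), count the traces of $\mathcal C_M$ on $2n$ points. The indicators involve $O(M)$ affine halfspaces, each with at most $(2n+1)^{d+1}$ traces. Once these are fixed, the first sum is linear in $(u_1,\dots,u_M)$ and the second is determined. So there are at most $e^{CQMd}$ traces.

If a violating $B$ exists, $X'$ misses it with probability at least $1/2$. Now swap each pair $(x_i,x_i')$ independently with probability $1/2$, which preserves the joint law. A given trace with more than $Q^2Md$ points lands entirely in $X$ with probability at most $2^{-Q^2Md}$. The failure probability is thus at most $\sum_M2e^{CQMd}2^{-Q^2Md}$. ∎

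### A.2 The high-frequency part of a neuron's gradient

Fix $X$ satisfying Lemma A.1. Fix a real Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_\Omega(b)=\Omega\kappa(\Omega b)$ and
$$p(z)=\int\kappa_\Omega(b)1\{z>b\}\,db,\qquad \psi(z)=1\{z>0\}-p(z).$$
Then $|p^{(k)}|\le C(2\Omega)^k$ for all $k\ge0$, and $|\psi(z)|\le C\min\{1,1/(\Omega|z|)\}$. The function $\psi$ is integrable. Its Fourier transform is bounded by $C$ and vanishes on $[-\Omega,\Omega]$.

We measure the high-frequency part in a weak norm:
$$\|v\|_*=\max_{u\in\mathcal U}\langle u,v\rangle,\qquad \mathcal U=\big\{u:\ \|u\|\le1,\ \ |\langle u,x_i\rangle|,|\langle u,\bar x_i\rangle|\le d^{-1/2}\ \text{for all } i\big\}.$$

**Lemma A.2.** *For $\|r\|\le1$ and $w^0\sim N(0,I_d)$,*
$$\mathbb E\ \max_{\|w-w^0\|\le\sqrt d/\Omega}\ \max_{s_i\in\partial\sigma(w^\top x_i)}\Big\|\sum_ir_i\big(s_i-p(w^\top x_i)\big)x_i\Big\|_*\le Q^5\sqrt\delta.$$

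*Proof.* Choose maximizers $w$, $s$ and $u\in\mathcal U$ measurably as functions of $w^0$. Let $S=\{i:|r_i|>\delta^2/\sqrt d\}$, so that $|S|\le d/\delta^4$.

*Step 1: large coordinates and ties.* Let $k=\lceil\delta d\rceil$. Suppose $|w^\top x_i|\le\tau$ on a set $T\subset S$ of size $k$. By Lemma A.1(b), the projection of $w^0$ on the span of these inputs has norm at most
$$2Q\tau\sqrt k+\sqrt d/\Omega\le3Q\tau\sqrt k.$$
The probability that this happens for some $T$ is at most $(e|S|/k)^k(CQ\tau)^k\le(CQ\delta)^k$, which is negligible.

Otherwise, Cauchy–Schwarz bounds the contribution of $S$ by
$$Cd^{-1/2}\big(k+|S|/(\Omega\tau)^2\big)^{1/2}\le C\sqrt\delta.$$

Except with negligible probability $w\ne0$, and then at most $d$ inputs have $w^\top x_i=0$. Replacing $s_i$ by $1\{w^\top x_i>0\}$ outside $S$ therefore costs at most $\delta^2$.

It remains to bound $\sum_{i\notin S}r_iF(x_i)$, where
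$$F(x)=\mathbb E\big([\langle u,x\rangle]\psi(w^\top x)\big).$$
Draw $b$ independently with density proportional to $|\kappa_\Omega|$, and put $\tilde u=u\operatorname{sgn}\kappa_\Omega(b)$. Then $F=\|\kappa\|_1\mathbb EY_{\tilde u,w,b}$. Define also $\pi=\mathbb EN_{w,b}$.

*Step 2: fresh inputs.* We claim that, with probability at least $0.9$ over $X'$,
$$|F(x_i')|\le n^{-2}\quad\text{and}\quad\pi(x_i')\le CQ^2\tau\qquad\text{for all }i. \tag{4}$$

Since $u\in\mathcal U$, removing the truncation changes $F(x_i')$ negligibly in $L^2$. Expand the square of the untruncated function using an independent copy $(u',w')$ of $(u,w)$. Except with probability $e^{-cd}$, the component of $w$ orthogonal to $w'$ has norm between $\sqrt d/2$ and $2\sqrt d$.

Integrate first over the noise of $x_i'$ in that direction. This leaves $\psi(w'^\top x_i')$ fixed. It produces terms $\mathbb E[\zeta^l\psi(\alpha+\beta\zeta)]$ with $\zeta\sim N(0,1)$, $l\le2$ and $\rho/2\le\beta\le2$, whose coefficients have bounded moments. By Parseval's identity each term has modulus at most
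$$C\int_{|\nu|\ge\Omega}(1+\beta^2\nu^2)e^{-\beta^2\nu^2/2}\,d\nu.$$
Hence $\mathbb EF(x_i')^2$ is negligible.

For $\pi$, note that $\Pr(|b|>\tau)\le C/(\Omega\tau)=C\tau$. With $D=\lfloor1/(Q^2\tau)\rfloor$,
$$1\{|z|\le\tau\}\le4\Big|\frac1D\sum_{l=1}^De^{\mathrm ilQ^2z}\Big|^2.$$
The right side has constant term $4/D$. Its other coefficients sum to at most $4$ and have frequencies $|\nu|\ge Q^2$. For each such frequency,
$$\mathbb E_{x_i'}\big|\mathbb E_we^{\mathrm i\nu w^\top x_i'}\big|^2\le\mathbb E\exp\big(-\nu^2\rho^2\|w-w'\|^2/(2d)\big),$$
which is negligible. Markov's inequality and a union bound give (4).

*Step 3: the actual inputs.* Fix $1\le M\le n$. Let $\hat F$ and $\hat\pi$ be the empirical versions of $F$ and $\pi$ from $M$ independent draws of $(\tilde u,w,b)$. For each fixed $x$, Bernstein's inequality gives, except with negligible probability,
$$|\hat F-F|\le\frac{CQ}{\sqrt d}\Big(Q\sqrt{\frac{\pi}M}+\frac{Q^2}M\Big),\qquad|\hat\pi-\pi|\le\frac\pi2+\frac{CQ^2}M. \tag{5}$$
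Fix a realization for which (5) holds at every $x_i$, and holds at every $x_i'$ with probability at least $0.9$. Put
$$t_M=\frac{Q^3}{\sqrt d}\Big(\sqrt{\frac\tau M}+\frac1M\Big).$$
By (4) and (5), $X'$ misses the set
$$\{|\hat F|>Ct_M\}\cup\{\hat\pi>CQ^2(\tau+1/M)\}\in\mathcal C_M$$
with probability at least $0.8$. By Lemma A.1(c), this set contains at most $Q^2Md$ inputs. At every other input, (5) gives $|F(x_i)|\le Ct_M$.

Now sort the values $|F(x_i)|$ in decreasing order, and let $M_0=\lceil1/\delta\rceil$. All values are at most $C/\sqrt d$. So the first $Q^2M_0d$ of them contribute at most $CQ^2\delta$ to $\sum_{i\notin S}|r_iF(x_i)|$. The squares of the others sum to at most
$$CQ^2d\sum_{M=M_0}^nt_M^2\le CQ^8(\tau\log n+\delta)\le CQ^8\delta.$$
Cauchy–Schwarz finishes the proof. ∎

### A.3 Polynomial maps on a small random cube

The next lemma does not depend on the size of the coefficients. This matters because the low-frequency part of the gradient can be polynomially large.

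**Lemma A.3.** *Let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $k$, where $k\ge1$. Let $0<h<1$ and $w^0\sim N(0,I_d)$. Let $\mathcal N$ be the least number of sets of diameter at most $\theta/2$ that cover*
$$P\big(w^0+[-h,h]^d\big)\cap B(0,2/\theta).$$
*Then $\mathbb E\mathcal N\le\exp\big(Cd(kh)^{1/3}/\theta\big)$.*

*Proof.* *Cutting the range.* Draw $g\sim N(0,I_d)$ and $b$ uniform on $[-30/\theta,30/\theta]$. Let $z,z'\in B(0,3/\theta)$ be more than $\theta/2$ apart. Then $\langle g,z\rangle<b<\langle g,z'\rangle$ with probability at least $c\theta^2$. These events form a family of VC dimension $O(d)$.

By the hitting set theorem, there are $N=\lceil d/\theta^3\rceil$ affine functions $A_l$ such that every such pair receives opposite signs from one of them. Discard any $A_l\circ P$ that vanishes identically. Let $\mathcal O$ be the dense open set where none of the remaining polynomials vanishes. For every connected $\Gamma\subset\mathcal O$, the set $P(\Gamma)\cap B(0,3/\theta)$ has diameter at most $\theta/2$.

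*Cutting the domain.* Divide each coordinate axis into $L$ intervals of Gaussian mass $1/L$. Remove the resulting grid hyperplanes from $\mathcal O$, and call the components of what remains *cells*.

Write $b_0$ for the number of components. For an open semialgebraic set $V$ and a hyperplane $H$,
$$b_0(V\setminus H)\le b_0(V)+b_0(V\cap H).$$
To see this, form a graph whose vertices are the components of $V\setminus H$ and whose edges are the components of $V\cap H$. This graph has $b_0(V)$ components.

By induction, the number of cells is at most $\sum_Eb_0(\mathcal O\cap E)$, summed over all flats $E$ of the grid, including $\mathbb R^d$. There are at most $\binom dtL^{d-t}$ flats of dimension $t$. Warren's theorem bounds the number of cells by
$$\sum_{t=0}^d\binom dtL^{d-t}\frac{(CkN)^t}{t!}\le L^d\sum_{t\ge0}\frac{(CdkN/L)^t}{t!^2}\le L^d\exp\big(C\sqrt{dkN/L}\big).$$

*Averaging.* Every point of the cube lies in the closure of a cell. So $\mathcal N$ is at most the number of cells whose closed grid box meets the cube. A given box does so with probability at most $(1/L+h)^d$. Hence
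$$\mathbb E\mathcal N\le\exp\big(dLh+C\sqrt{dkN/L}\big).$$
Take $L=\lceil(kN/(dh^2))^{1/3}\rceil$. ∎

### A.4 Proof of Proposition 3.5

Fix $X$ satisfying Lemma A.1. It suffices to prove the covering property for the doubled radius $2\epsilon\sqrt d$ with probability at least $1/2$. Every point within $\epsilon\sqrt d$ of such a center is then tame, and Gaussian isoperimetry gives the proposition.

*High frequencies.* By Lemma A.2 and Markov's inequality, with probability at least $0.9$ the high-frequency part has $*$-norm at most $\theta^4$ throughout the doubled ball. By duality it then lies in
$$\theta^4\Big(B(0,1)+\sqrt d\,\operatorname{conv}\{\pm x_i,\pm\bar x_i\}\Big).$$
Apply Maurey's lemma with $\lceil\theta^3d\rceil$ terms. Every point of this set is within $\theta/8$ of a fixed set $\mathcal Z$ of at most $e^{C\theta^2d}$ points.

*Low frequencies.* Let $h=\theta^{154}$ and $\|v\|_\circ=\max\{\|v\|_\infty,\|Xv\|_\infty\}$, so that $\mathbb E\|g\|_\circ\le C\sqrt Q$. By dual Sudakov, $B(0,2\epsilon\sqrt d)$ is covered by $\circ$-balls of radius $h$ around a fixed set $\mathcal V$ of at most $e^{\theta^2d}$ points.

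With probability at least $0.9$ we have $\|Xw^0\|_\infty\le Q$. Every $w$ in the doubled ball then has some $v\in\mathcal V$ with
$$w-v\in w^0+[-h,h]^d,\qquad\|X(w-v)\|_\infty\le2Q.$$
In $\sum_ir_ip(w^\top x_i)x_i$, replace each $p$ by its Taylor polynomial of degree $k=\lceil30Q\Omega\rceil\le\theta^{-145}$ around $v^\top x_i$. The error in each value of $p$ is at most $C(4Q\Omega)^{k+1}/(k+1)!$, which is negligible. The result is a polynomial $P_v(w-v)$, where $P_v$ does not depend on $w^0$.

*Combining the parts.* On these two events, every element of $\mathcal G_r(w)$ is within $\theta/4$ of $P_v(w-v)+z$ for some $v\in\mathcal V$ and $z\in\mathcal Z$.

Apply Lemma A.3 to each map $P_v+z$. Since $(kh)^{1/3}/\theta\le\theta^2$, the expected total number of covering sets is at most $e^{C\theta^2d}$. With probability at least $0.9$ it is at most $e^{\theta d}$. The three events hold together with probability at least $0.7$. ∎

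### A.5 Proof of Theorem 3.2

Discard the neurons with $|a_j|<1/2$, and write $m$ for the number that remain. This changes $m$ by a factor of at most two. For arrays $U=(u_j)_{j\le m}$ of vectors in $\mathbb R^d$, use the inner product $\langle U,U'\rangle=\frac1m\sum_j\langle u_j,u_j'\rangle$. Put
$$Z_j=\sum_ir_is_{ij}x_i.$$

Let $\mathcal R$ be an $n^{-2}$-net of the spread unit vectors, contained in that set, with $|\mathcal R|\le e^{CQn}$. We show that $\|Z\|>\theta$ for all $r\in\mathcal R$, all $W$ in the ball, and all admissible slopes. It follows that $\|Z\|\ge\theta/2$ for every spread unit vector. Equation (1) then gives $r^\top Kr\ge\theta^2/32\ge Q^{-121}$.

**Step 1: test features.** Let $z_{ij}=\langle w_j^0,x_i\rangle$ and $\chi_{ij}=\sin(Q^2z_{ij})$. Partition the neurons into fixed groups $\mathcal J$ of sizes $M\in[n/(\theta d),\,4n/(\theta d)]$. For each group define
$$\|U\|_{\mathcal J}^2=\frac1M\sum_{j\in\mathcal J}\|u_j\|^2,\qquad(T_{\mathcal J}U)_i=\frac1M\sum_{j\in\mathcal J}\chi_{ij}\langle u_j,\Pi x_i\rangle.$$
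Let $q$ be an even integer in $[Q^{19},2Q^{19}]$. Except with negligible probability, Lemma A.1 and the following four properties hold.

(i) *For every group and every $U$, $\|T_{\mathcal J}U\|\le10\|U\|_{\mathcal J}$.*

Indeed, $T_{\mathcal J}T_{\mathcal J}^*$ is a sum of $M$ independent positive semidefinite matrices of norm at most $\|X\Pi\|^2/M\le C\theta$. Its expectation has diagonal entries at most $9$. The off-diagonal entries are negligible because $\|x_i\pm x_k\|\ge\rho/2$. Apply matrix Chernoff.

(ii) *For every $i$,*
$$\frac1m\sum_j1\{z_{ij}>0\}\chi_{ij}\ge cQ^{-2},\qquad\frac1m\#\{j:|z_{ij}|\le\theta\}\le CQ\theta.$$

Both follow from Hoeffding's inequality. Integrating by parts twice, the first expectation equals $1/(\sqrt{2\pi}\,\nu)+O(\nu^{-2})$, where $\nu=Q^2\|x_i\|\in[Q/2,3Q^2]$.

(iii) *Any $q$ of the vectors $w_j^0$ have Gram matrix at least $(d/2)I$.*

This is a union bound over Gaussian matrices.

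(iv) *For every $r\in\mathcal R$ and $I\subset[n]$, at most $\theta^2m$ of the $w_j^0$ fail to be tame for the restriction $r_I$.*

By Proposition 3.5, the failure probability is at most $e^{CQn}2^m\exp(-\theta^2\epsilon^2md/2)$.

**Step 2: a fixed array has small test values.**

**Lemma A.4.** *Fix $W^0$ satisfying (iii), a group $\mathcal J$ and an array $U$. There are numbers $\beta_i$, depending on $U$ and $\bar X$, such that*
$$\sum_i\beta_i^2\le6\theta\|U\|_{\mathcal J}^2,\qquad\big(\mathbb E_{x_i}|(T_{\mathcal J}U)_i|^q\big)^{1/q}\le Cq\beta_i.$$

*Proof.* Fix $i$. Put $b_j=|\langle u_j,\Pi\bar x_i\rangle|+\|u_j\|/\sqrt d$ and $\beta_i=\|b\|/M$. The bound on $\sum_i\beta_i^2$ follows from $\|\bar X\Pi\|^2\le2n/d$.

Expand the $q$-th power and write each sine as two exponentials. A term is indexed by $j_1,\dots,j_q$ and $q$ signs. Let $k\in\mathbb Z^{\mathcal J}$ record the signed multiplicities. The term contains $e^{\mathrm i\langle\xi,g_i\rangle}$, where
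$$\xi=Q^2\rho d^{-1/2}\sum_jk_jw_j^0,\qquad\|\xi\|^2\ge Q^2\|k\|^2/2\quad\text{by (iii)}.$$
For a polynomial $H$ we have $\mathbb E[H(g)e^{\mathrm i\langle\xi,g\rangle}]=e^{-\|\xi\|^2/2}\mathbb EH(g+\mathrm i\xi)$. By Hölder's inequality, the expectation of the term therefore has modulus at most
$$(2M)^{-q}e^{-\|\xi\|^2/2}(C\sqrt q+\|\xi\|)^q\prod_lb_{j_l}\le(2M)^{-q}(C\sqrt q)^qe^{-Q^2\|k\|^2/8}\prod_lb_{j_l}.$$
With independent $\gamma_j\sim N(0,1)$, these upper bounds sum to exactly
$$(C\sqrt q)^q\,\mathbb E\Big(\frac1M\sum_jb_j\cos(Q\gamma_j/2)\Big)^q.$$
The cosines are independent and bounded, and their means are negligible. By Hoeffding's inequality, the last expectation is at most $(C\sqrt q\,\beta_i)^q$. ∎

**Step 3: short lists.** Fix $r\in\mathcal R$, $I\subset[n]$ and a group $\mathcal J$. For each $j\in\mathcal J$ with $w_j^0$ tame for $r_I$, fix a cover of $\mathcal S_{r_I}(w_j^0)$ by at most $e^{\theta d}$ balls of radius $\theta$. Tameness and the cover depend only on $w_j^0$ and $(x_i)_{i\in I}$.

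Form a list of arrays as follows. At most $\theta M/Q$ entries are taken from a fixed $\theta$-net of $B(0,3\sqrt n)$. Each other entry is a center of its neuron's cover. The list has at most
$$2^Me^{\theta dM}\big(e^{CQd}\big)^{\theta M/Q}\le e^{Cn}$$
members, and it is independent of $(x_i)_{i\notin I}$.

Condition on $W^0$ and $(x_i)_{i\in I}$, and fix a member $U$. By Lemma A.4, the events $|(T_{\mathcal J}U)_i|>Cq\beta_i$, $i\notin I$, each have probability at most $e^{-q}$. They are independent. So more than $Q^{-16}n$ of them occur with probability at most $2^ne^{-Q^3n}$. This survives a union bound over $r$, $I$, $\mathcal J$ and $U$.

Use (i) and Cauchy–Schwarz on the exceptional indices. Every listed array then satisfies
$$\frac1{\sqrt n}\sum_{i\notin I}|(T_{\mathcal J}U)_i|\le C\big(q\sqrt\theta+Q^{-8}\big)\|U\|_{\mathcal J}\le CQ^{-8}\|U\|_{\mathcal J}. \tag{6}$$
The total failure probability so far is at most $e^{-Q}$. From now on $X$ and $W^0$ are fixed.

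**Step 4: decoupling.** Suppose $\|Z\|\le\theta$ for some $r\in\mathcal R$, some $W$ in the ball, and some admissible slopes. Put
$$c_i=\operatorname{sgn}(r_i)/\sqrt n,\qquad V_j=\sum_ic_i\chi_{ij}\Pi x_i.$$
By (i), $|\langle Z,V\rangle|\le10\theta$. Let $I\subset[n]$ be uniformly random, and let a superscript restrict the sum over samples. Then
$$\langle Z,V\rangle=D+4\,\mathbb E_I\langle Z^I,V^{I^c}\rangle,\qquad D=\sum_i\frac{|r_i|}{\sqrt n}\|\Pi x_i\|^2\cdot\frac1m\sum_js_{ij}\chi_{ij}. \tag{7}$$

*The diagonal term is large.* Let $\phi_i$ be the fraction of neurons with $s_{ij}\ne1\{z_{ij}>0\}$. For such a pair, either $|z_{ij}|\le\theta$ or $|\langle w_j-w_j^0,x_i\rangle|>\theta$. By (ii) and the bound on the radius,
$$\frac1n\sum_i\phi_i^2\le\frac1n\sum_i\phi_i\le CQ\theta+\frac{C\Lambda\|W-W^0\|_F^2}{nm\theta^2}\le CQ\theta.$$
Since $r$ is spread and $\|\Pi x_i\|\ge1/(2Q)$, property (ii) and Cauchy–Schwarz give
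$$D\ge cQ^{-6}-C\sqrt{Q\theta}\ge Q^{-7}.$$

*The cross term is small.* First,
$$\mathbb E_I\|Z^I\|^2\le\tfrac14\|Z\|^2+\tfrac14\sum_ir_i^2\|x_i\|^2\le3.$$
Given $I$, call neuron $j$ *regular* if

- $w_j^0$ is tame for $r_I$,
- $\|w_j-w_j^0\|\le\epsilon\sqrt d$, and
- $\|Z_j^I\|\le1/\theta$.

The first condition fails for at most $\theta^2m$ neurons, by (iv). The same bound holds for the second, since $\Lambda\ge n/d$ gives $\|W-W^0\|_F^2\le\epsilon^3md$. By Markov's inequality, the third fails for at most $3\theta^2m$ neurons in expectation.

Call a group *regular* if at most a $\theta/Q$ fraction of its neurons are irregular. The expected fraction of neurons lying in irregular groups is at most $CQ\theta$. We have
$$\langle Z^I,V^{I^c}\rangle=\sum_{\mathcal J}\frac{|\mathcal J|}m\sum_{i\notin I}c_i(T_{\mathcal J}Z^I)_i.$$
By (i) and Cauchy–Schwarz, the irregular groups contribute at most $C\sqrt{Q\theta}$ in expected absolute value.

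For a regular neuron, $Z_j^I\in\mathcal S_{r_I}(w_j^0)$. For every neuron, $\|Z_j^I\|\le3\sqrt n$. So on a regular group, $Z^I$ is within $\theta$ of a listed array. By (i) and (6), its inner sum has absolute value at most $C\theta+CQ^{-8}\|Z^I\|_{\mathcal J}$. Averaging over groups and over $I$ gives
$$\mathbb E_I|\langle Z^I,V^{I^c}\rangle|\le CQ^{-8}.$$

Substituting into (7) yields $Q^{-7}\le10\theta+CQ^{-8}$. This is false for $Q\ge Q_0$, so $\|Z\|>\theta$. ∎
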